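# The Exponent of Diversity in Collaborative Quantization of Prior Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ agents quantizes the prior probability of a binary hypothesis to one of $K$ probability values, and the team designs its test from their average. Rhim, Varshney, and Goyal compared such a team to a single quantizer with $N(K-1)+1$ cells. We determine how far this can be improved when cells need not be intervals, for fixed $K$, growing $N$, equal weights, and a prior density bounded above and away from zero. Under a large-deviation condition on the team's risk, the minimum mean Bayes risk error has an exact exponent, given by a single-letter entropy formula. The team is then worth $\beta^Ne^{o(N)}$ cells, where $\beta\le\sqrt{\lfloor K^2/4\rfloor}$, so at least one bit per agent is lost. For Gaussian observations and majority voting, $\beta>1$ exactly when $K\ge3$. In that model we find $\beta$ explicitly for $K\le4$, and for $K\ge5$ we show that the upper bound is attained exactly up to an explicit signal-to-noise ratio. We also find the infimum of $\beta$ over signal-to-noise ratios. The entropy formula has a counterpart for maximum Bayes risk error.

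## I. Introduction

Suppose that $N$ agents choose between two hypotheses by an $L$-out-of-$N$ vote, and that the prior probability changes from one object to the next. Each agent sorts objects into $K$ categories and attaches a probability to each category. The agents collaborate by minimizing the average of their perceived risks, which amounts to acting on the average of their quantized priors.

Rhim, Varshney, and Goyal [1] studied this model and gave a design in which diverse quantizers imitate a common quantizer with $N(K-1)+1$ levels. Their cells are intervals. Such cells have at most $N(K-1)$ interior boundaries in total, so they cannot do better. With general cells there are $K^N$ combinations of outputs. We ask how much of this supply a large, equally weighted team can use.

The obstruction is that the outputs are probabilities. An average is very close to 0 only if every output is close to 0, and likewise at 1. Each agent must therefore divide its levels between the two ends of the unit interval. A large voting team is also sensitive to priors that are exponentially close to an endpoint, so the levels must be divided again among many scales.

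Our main result, Theorem 2, expresses the optimal error exponent through this allocation problem, under a regularity condition on the risk. For Gaussian likelihoods and the MAJORITY rule, the team is worth $\beta^Ne^{o(N)}$ common levels, with the following values of $\beta$. Here $\Delta$ is the signal separation divided by the noise standard deviation, and $\Delta=1$ is the example of [1].

| $K$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| $\Delta=1$ | 1 | 1.359 | 1.922 | $\sqrt6$ | 3 | 4 |
| $\Delta\to\infty$ | 1 | 1.297 | 1.682 | 2.116 | 2.508 | 3.380 |

Quantization of priors for one agent was introduced in [2], and its minimax version is developed in [3]. For teams, the linear count of [1], [4] is the best published guarantee known to us. Two ideas behind an exponential gain are familiar elsewhere: sums of small codebooks are used in direct-sum quantization [5], and disconnected cells give exponentially small error in universal scalar quantization [6]. Our achievability proof draws on Lueker's approximation by random subset sums [7] and the covering argument of Erdős and Rényi [8]. The new difficulty is that the same $K$ points must serve both endpoints and all scales.

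Section II describes the model. Section III gives bounds for finite teams and the exact exponent. Section IV treats examples from [1], Section V treats maximum Bayes risk error, and Section VI concludes.

## II. Team Detection and Pooling Model

The prior probability $p$ of hypothesis $h_0$ has a density on $[0,1]$ with values in $[f_{\min},f_{\max}]\subset(0,\infty)$. The error costs are $c_{10},c_{01}>0$, and $c=c_{10}+c_{01}$. As in [1], all agents use a common decision rule. Let $R_N(p)$ be the least Bayes risk of the fused decision. It is concave, and we assume that $w=-R_N''$ exists and is continuous on $(0,1)$. The slopes of $R_N$ lie in $[-c_{01},c_{10}]$, so $\int_0^1w\le c$.

Agent $i$ has a measurable quantizer $q_i:[0,1]\to A_i$, where the *alphabet* $A_i\subset[0,1]$ has at most $K\ge2$ points. We use equal weights, as in the examples of [1]. The perceived common risk is then the Bayes risk at
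$$a(p)=\frac1N\sum_i q_i(p).$$
The risk of the rule designed for $a$ is the tangent to $R_N$ at $a$, with the limiting rule used at $a\in\{0,1\}$. The Bayes risk error is therefore
$$d(p,a)=\int_a^p(p-t)\,w(t)\,dt. \tag{1}$$

Let $D_N$ be the infimum, over all quantizers, of the mean Bayes risk error (MBRE) $\mathbb E[d(p,a(p))]$. Any measurable map into the *pooled set*
$$S=(A_1+\dots+A_N)/N$$
can be realized as $a(\cdot)$, by fixing a representation of each point of $S$. Thus only the alphabets need to be designed.

Logarithms are natural, and throughout
$$Q=\lfloor K/2\rfloor\lceil K/2\rceil=\lfloor K^2/4\rfloor,\qquad \ell=\tfrac12\log Q .$$

## III. Limits of Diverse Quantization

### A. Finite Teams

**Theorem 1.** Let $m=\lfloor(N-1)/2\rfloor$. There are alphabets for which $S$ contains all multiples of $1/(NQ^m)$ in $[0,1]$. If $w_*$ is the minimum of $w$ on $[\frac1{4N},1-\frac1{4N}]$, then
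$$\frac{f_{\min}w_*}{6144\,N^3Q^N}\le D_N\le\frac{c\,f_{\max}}{8N^2Q^{N-2}} .$$

*Proof:* Put $k=\lfloor K/2\rfloor$, $k'=\lceil K/2\rceil$, and $\langle k\rangle=\{0,\dots,k-1\}$. Form $m$ pairs of agents, and give pair $j=1,\dots,m$ the alphabets
$$Q^{-j}\langle k\rangle\cup(1-Q^{-j}\langle k'\rangle),\qquad kQ^{-j}\langle k'\rangle\cup(1-k'Q^{-j}\langle k\rangle).$$
The pair can produce any sum in $Q^{-j}\langle Q\rangle$ (low mode) or in $2-Q^{-j}\langle Q\rangle$ (high mode). The remaining one or two agents have alphabet $\{0,1\}$.

For fixed modes, the total runs through the multiples of $Q^{-m}$ in a half-open interval of length at least 2. Switching one pair to high mode shifts this interval by at most 2. Switching the pairs one at a time therefore covers $[0,N]$. By (1) and Fubini's theorem, nearest-point rounding to a grid of step $x$ has MBRE at most $cf_{\max}x^2/8$. This gives the upper bound.

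For the lower bound, a pooled value below $1/(2N)$ uses only points below $1/2$, and one above $1-1/(2N)$ uses only points above $1/2$. For each agent, the numbers of points of these two kinds have product at most $Q$. Hence $(\frac1{4N},\frac1{2N})$ or its mirror image contains at most $Q^{N/2}$ points of $S$. They cut it into at most $2Q^{N/2}$ pieces. By (1), a piece of length $x$ contributes at least $f_{\min}w_*x^3/24$. Convexity of $x^3$ completes the proof. ∎

For $N=5$ and $K=4$, this gives 81 equally spaced levels, whereas interval cells allow at most 16 levels. Under the MAJORITY rule, however, $w_*$ is exponentially small and the two bounds have different exponents.

### B. Large Teams

Say that $p$ has *depth* $\tau$ at the endpoint $\omega\in\{0,1\}$ if $|p-\omega|=e^{-N\tau}\le1/2$. We assume the following condition, which Section IV verifies for Gaussian majority voting.

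**Condition (P).** There are locally Lipschitz functions $I_0,I_1:[0,\infty)\to[0,\infty)$, with $I_0(0)=I_1(0)=C$ and with $\tau+I_\omega(\tau)$ nondecreasing, such that
$$|p-\omega|\,w(p)=e^{-NI_\omega(\tau)+o(N)}$$
for $p$ of depth $\tau$ at $\omega$, uniformly for bounded $\tau$.

Suppose $1/2\in S$, and round each prior toward $1/2$ to the next point of $S$. Let $G(p)$ be the distance from $p$ to the next point of $S\cup\{0,1\}$ in the direction away from $1/2$. Fubini's theorem gives
$$\text{MBRE}\le\frac{f_{\max}}2\int_0^1w(p)G(p)^2\,dp. \tag{2}$$
This suggests that an MBRE of $e^{-NE}$ requires priors of depth $\tau$ to be resolved to within $e^{-Nz_\omega(\tau)}$, where
$$z_\omega(\tau)=\tfrac12\bigl(E-I_\omega(\tau)\bigr). \tag{3}$$
The function $z_\omega(\tau)-\tau$ is nonincreasing, and wherever it is nonnegative we have $\tau\le z_\omega(\tau)\le E$.

We describe a typical agent by the depths of its points, setting aside one point for each endpoint.

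- A *pattern* $T=(T_0,T_1)$ is a pair of lists of nonnegative depths, with at most $K-2$ entries in total. A *design* is a random pattern.
- An *$(\omega,\tau)$-selection* is a random variable $X$, jointly distributed with $T$. It either indexes an entry of $T_\omega$ of depth at least $\tau$ or equals $\varnothing$, which stands for the endpoint.
- The truncation $X^y$ equals $X$ if the selected entry has depth less than $y$, and equals $\varnothing$ otherwise.

Call $E$ *supportable* if, for every $\varepsilon>0$, there is one design that has, for every $\omega$ and $\tau\ge0$, an $(\omega,\tau)$-selection whose conditional entropies satisfy
$$H(X^y\mid T)\ge y-\tau-\varepsilon\qquad\text{for all }\tau\le y\le z_\omega(\tau). \tag{4}$$
Let $E^*$ be the supremum of the supportable values. Every smaller value is supportable. Also $E^*\ge C$, since $z_\omega(\tau)\le\tau$ when $E\le C$.

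**Theorem 2.** For fixed $K\ge2$, under Condition (P),
$$\lim_{N\to\infty}-\frac1N\log D_N=E^*.$$

*Proof of the converse:* Let $E>C$, and suppose that for infinitely many $N$ some quantizers have MBRE at most $e^{-NE}$. We show that $E$ is supportable. Fix $0<\varepsilon<z_0(0)/2$. We establish (4) with $2\varepsilon$ in place of $\varepsilon$, so only pairs with $z_\omega(\tau)\ge\tau+2\varepsilon$ matter. All estimates are uniform over these pairs.

Take $\omega=0$, the other case being symmetric, and put
$$t=\frac{e^{-N\tau}}{8N},\qquad r=e^{-N(z_0(\tau)-\varepsilon)}=o(t).$$
If $p\in[t+r,2t-r]$ and $|a(p)-p|>r$, then
$$d(p,a(p))\ge\frac{r^2}2\min_{[t,2t]}w\ge e^{N(\tau-E+2\varepsilon)-o(N)}. \tag{5}$$
Such priors therefore have total length $o(t)$. For large $N$, the set $\mathcal G$ of the other priors in $[t+r,2t-r]$ has length at least $t/2$. On $\mathcal G$ every output satisfies $q_i(p)\le Na(p)\le e^{-N\tau}/4$.

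Taking $\tau=0$ at both endpoints shows that $\min A_i\le1/4$ and $\max A_i\ge3/4$. Delete these two points. Record each remaining point by its depth at the nearer endpoint, to obtain the pattern of Agent $i$. Let $T$ be the pattern of a uniformly chosen agent.

Draw $p$ uniformly from $\mathcal G$. Let $X_i$ index $q_i(p)$, with $X_i=\varnothing$ for the smallest point. This is a $(0,\tau)$-selection, and $X_i^y$ confines $q_i(p)$ to an interval of length $e^{-Ny}$. For $y\le z_0(\tau)$, the string $(X_1^y,\dots,X_N^y)$ thus confines $p$ to an interval of length
$$e^{-Ny}+2r\le3e^{-N(y-\varepsilon)}.$$
Each string has probability at most $48Ne^{-N(y-\tau-\varepsilon)}$. The selection $X$ of the uniformly chosen agent consequently satisfies
$$H(X^y\mid T)\ge\frac1N\sum_iH(X_i^y)\ge y-\tau-\varepsilon-\frac{\log(48N)}N .$$
One sufficiently large $N$ gives the required design. ∎

### C. Construction of the Quantizers

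The first lemma turns a moderately dense set of sums into one with no large gaps. It uses the arguments of [7], [8]. An *$r$-cell* is an interval $[jr,(j+1)r)$ with $j\in\mathbb Z$.

**Lemma 1.** Let $W=mr$ with $m\ge4$ even. Consider at most $N$ subsets of $[-W/2,W/2)$, each meeting at least $\rho m$ of the $r$-cells. There are an integer $v=O(\log(2N/\rho)+\log\log m)$ and at most $2v+1$ numbers in $[0,(v+1)W]$ with the following property. For each of the sets and each $x\in[0,W)$, some element of the set plus some subset sum of the numbers lies in $(vW+x-2r,\;vW+x]$.

*Proof:* Replace each set by its cell indices in $\mathbb Z_m$. Choose $v_1$ independent uniform residues, where $v_1$ is least with $\rho(2^{v_1}-1)\ge2N$. Their nonempty subset sums are uniform and pairwise independent. By Chebyshev's inequality, the translates of a given set by these sums miss a given residue with probability at most $1/(2N)$. Hence, for some choice, the uncovered fractions of all the sets add up to at most $1/2$.

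Adding one more uniform residue changes an uncovered fraction $u$ to $u^2$ in expectation. Some choice therefore reduces the total to at most its square. After $O(\log\log m)$ additions the total is below $1/m$, and so it is zero.

Let $v$ be the number of residues used. Represent them in $\{0,\dots,m-1\}$ and multiply them by $r$. Covering the residue $\lfloor x/r\rfloor-1$ gives a sum in $(jW+x-2r,\;jW+x]$ for some integer $-1\le j\le v$. The additional numbers $W,2W,4W,\dots$, up to $(v+1)W$, supply the missing $(v-j)W$. ∎

**Lemma 2.** Let $K\ge3$ and let $E>0$ be supportable. There is a constant $B$ such that, for each small $\delta>0$ and all large $N$, some alphabets satisfy $1/2\in S$ and
$$G(p)\le e^{-N(z_\omega(\tau)-B\delta)}\qquad\text{for every $p$ of depth $\tau$ at $\omega$.} \tag{6}$$

*Proof:* Constants in $O(\delta)$ depend only on $E,I_0,I_1$. Terms $o(N)$ may also depend on $\delta$ and the design. We describe the construction at endpoint 0. The one at endpoint 1 is its mirror image, built from $T_1$ and $z_1$.

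*1) Discretization.* Take a design with $\varepsilon=\delta^2$. Replace each depth $x$ by its *level* $\min\{\lfloor x/\delta\rfloor,\lceil E/\delta\rceil+1\}$. There are now finitely many patterns. Coarsening $T$ cannot reduce conditional entropy, so the $(\omega,k\delta)$-selection satisfies
$$H(X^{j\delta}\mid T)\ge(1-\delta)\delta\,(j-k)\qquad\text{for integers }k\le j\le z_\omega(k\delta)/\delta. \tag{7}$$

Call level $k$ *active* if $z_0(k\delta)\ge(k+1)\delta$. Let $\Lambda_k$ be the mean of $\log(1+m)$, where $m$ counts the level-$k$ entries of $T_0$. On active levels, (7) with $j=k+1$ gives
$$\Lambda_k>\alpha:=(1-2\delta)\delta .$$

*2) Alphabets.* Put $M=\lceil2/\delta\rceil$, $g=\lfloor(1-\delta)N/M\rfloor$, and $n=Mg$. Every agent has the points 0 and 1. Agents $0,\dots,n-1$ are *main agents*. The others, at least $\delta N$ in number, are *helpers* and receive at most one further point each. One helper receives $1/2$, which ensures $1/2\in S$.

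Assign patterns to the main agents so that, in every run of consecutive agents, each pattern occurs its expected number of times up to $o(N)$. Independent draws achieve this with high probability.

*Slot* $\nu=kn+i$ consists of the level-$k$ entries of Agent $i$. Let $m_\nu$ be its size. Set $b_0=1$ and
$$b_{\nu+1}=\begin{cases}b_\nu(1+m_\nu)^{-\alpha/\Lambda_k}&\text{if level $k$ is active},\\ b_\nu e^{-\alpha}&\text{otherwise.}\end{cases}$$
Then $b_\nu=e^{-\alpha\nu+o(N)}$ uniformly in $\nu$. Turn the $j$th entry of slot $\nu$ into the point
$$b_\nu\left(\frac j{1+m_\nu}+\frac UN\right),$$
with an independent uniform $U\in[0,1]$ for each entry.

On active levels $\alpha<\Lambda_k$, so for large $N$ these points cut $[0,b_\nu]$ into pieces of length at most $b_{\nu+1}$. This gives the *greedy property*: any number in $[0,b_\nu)$ can be brought into $[0,b_{\nu+1})$ by subtracting zero or a point of slot $\nu$.

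*3) Random selections.* Let $\mu\ge2g$ be a multiple of $g$, and put
$$k=\lfloor\mu/n\rfloor,\qquad \mu'=n\left\lfloor\frac{\min\{z_0(k\delta),z_0((k+1)\delta)\}}{\delta}\right\rfloor .$$
We keep only the boundedly many $\mu$ with $\mu'>\mu$. Let $h\in[0,N/2]$ be an integer, with $h=0$ unless $\mu=2g$. There are $O(N)$ pairs $(\mu,h)$.

For a given pair, call the owners of slots $\mu-2g,\dots,\mu-1$ *coarse* and the other main agents *fine*. The first slot at or after $\mu$ of a fine Agent $i$ has a level $k_i\in\{k,k+1\}$. The fine agents independently draw their $(0,k_i\delta)$-selections, given their patterns.

There is one exception. When $\mu=2g$, all $k_i$ are zero, and $h$ of the fine agents use their $(1,0)$-selections and mirrored slots instead. We spread these $h$ agents evenly along the fine agents of each pattern, in the same proportion for every pattern. Since $z_1(0)=z_0(0)$, (7) applies to them over the same range.

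For $\mu\le\nu\le\mu'$, let $\mathbf X^{[\nu]}$ be the string of selections, with entries in slots $\nu$ and later replaced by $\varnothing$. Its $i$th coordinate is $X_i^{j_i\delta}$, where $j_i-k_i$ counts the slots of Agent $i$ in $[\mu,\nu)$, and $j_i\le\mu'/n$. The fine agents form boundedly many runs on which $(k_i,j_i)$ is constant. They own a fraction at least $1-2/M\ge1-\delta$ of the slots in $[\mu,\nu)$, because the coarse agents come last in each cycle. Applying (7) to each run gives
$$H(\mathbf X^{[\nu]})\ge(1-\delta)^2\delta(\nu-\mu)-o(N)\ge\alpha(\nu-\mu)-o(N).$$

The log-probability of $\mathbf X^{[\nu]}$ is a sum of independent bounded terms. By Hoeffding's inequality, with probability at least $1/2$ it is within $N^{2/3}$ of its mean for all $\nu$. Condition on this event. Then
$$\max_{\mathbf x}\mathbb P(\mathbf X^{[\nu]}=\mathbf x)\le e^{-\alpha(\nu-\mu)+o(N)}. \tag{8}$$

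*4) Collisions.* Let $\Sigma(\mathbf X)$ be the sum of the points selected by the fine agents, minus $h$. Here $\varnothing$ selects the endpoint that the agent is using. Put $r=e^{-\alpha\mu'}$, and let $\mathbf X'$ be an independent copy of $\mathbf X$.

Suppose the first slot in which the copies differ is $\nu<\mu'$. Then $\Sigma(\mathbf X)-\Sigma(\mathbf X')$ contains, with coefficient $\pm1$, an independent point that is uniform on an interval of length $e^{-\alpha\nu+o(N)}$. Averaging over the points and using (8),
$$\begin{aligned}\mathbb P(|\Sigma(\mathbf X)-\Sigma(\mathbf X')|\le r)&\le e^{o(N)}\Bigl[e^{-\alpha(\mu'-\mu)}+\sum_{\nu=\mu}^{\mu'-1}e^{-\alpha(\nu-\mu)}\,re^{\alpha\nu}\Bigr]\\&=re^{\alpha\mu+o(N)}.\end{aligned}$$
By Markov's inequality, we can fix the points so that a bound of this form holds for all $O(N)$ pairs at both endpoints. By Cauchy–Schwarz, the values of each $\Sigma$ then meet at least $e^{-\alpha\mu-o(N)}/r$ of the $r$-cells.

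For each $\mu$, these values lie in $[-W/2,W/2)$ for some even multiple $W=e^{-\alpha\mu+o(N)}$ of $r$ with $W\ge\max\{b_\mu,4r\}$. Apply Lemma 1 to the sets indexed by $h$, with $\rho=e^{-o(N)}$ and $m=e^{O(N)}$. It supplies $v=o(N)$ and $o(N)$ numbers, all less than 1. Give each number to a new helper. There are enough helpers for all $\mu$ at both endpoints.

*5) Approximation.* Let $p=e^{-N\tau}\le1/2$. If $z_0(\tau)\le\tau+B\delta$, then (6) follows from $G(p)\le p$.

Otherwise $\tau\le E$. If $Np\ge b_g$, take $\mu=2g$. If not, take the multiple $\mu$ of $g$ with $b_{\mu-g}\le Np<b_{\mu-2g}$. In both cases $k\delta=\tau+O(\delta)$. For a large enough constant $B$, Lipschitz continuity shows that the coarse slots lie in active levels, that $\mu'>\mu$, and that $r\le e^{-N(z_0(\tau)-B\delta)}$.

We have $vW=e^{-\alpha\mu+o(N)}<b_{\mu-g}\le Np$. We may therefore write
$$Np-vW=h+x,\qquad 0\le x<b_{\mu-2g},$$
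where $(\mu,h)$ is one of our pairs. By the greedy property, the coarse agents contribute $x-x'$ for some $0\le x'<b_\mu\le W$. By Lemma 1, the fine agents and the helpers assigned to $\mu$ contribute a sum in
$$(h+vW+x'-2r,\;h+vW+x'].$$
All other agents output 0. The total lies in $(Np-2r,Np]$, which proves (6). ∎

*Proof of achievability in Theorem 2:* We may assume $E^*>0$. For $K\ge3$, take a supportable $E>0$ and use (6) in (2). Priors within $e^{-NE}$ of an endpoint contribute $O(e^{-2NE})$. Elsewhere, with $\omega$ the nearer endpoint,
$$w(p)G(p)^2\le|p-\omega|^{-1}e^{-N(E-2B\delta)+o(N)},$$
and $|p-\omega|^{-1}$ has integral $O(N)$ over this range. Let $N\to\infty$, then $\delta\to0$, and then $E\uparrow E^*$.

For $K=2$, patterns are empty, so $E^*=C$. With $E=C$, the set $S=\{1/2\}$ satisfies (6), and the same calculation applies. ∎

### D. Comparison to Identical Quantizers

Under (P), the best common quantizer with $\lfloor e^{Ns}\rfloor$ levels, $s>0$, has MBRE $e^{-N(C+2s)+o(N)}$. The lower bound follows by cutting $[1/4,1/2]$ into pieces as in Theorem 1. For the upper bound, place points at distances $j^2/(2m^2)$, $0\le j\le m$, from each endpoint, with $m=\lfloor e^{Ns}/3\rfloor$. Then $G(p)^2=O(|p-\omega|/m^2)$, and we apply (2) with $I_\omega(\tau)\ge C-\tau$.

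We therefore define the *diversity factor*
$$\beta=e^{(E^*-C)/2}.$$
To exponential order, the best diverse team performs like a common quantizer with $\beta^N$ levels.

Let $\psi$ be the increasing, convex, piecewise linear function with knots $\psi(\log(1+m))=m$ for $m=0,1,\dots$. It satisfies $\psi(x)\ge x/\log2$ and $\psi(\ell)=(K-2)/2$. A *window* at $\omega$ is an interval $[\tau,y)$ with $\tau\le y\le z_\omega(\tau)$.

**Theorem 3.** Assume (P) and let $E$ be supportable. Take finitely many windows, those at the same endpoint being disjoint. Then
$$\sum\psi(y-\tau)\le K-2 .$$
In particular, $\beta\le\sqrt Q\le K/2$.

*Proof:* Let $m$ count the entries of $T$ in a window. By (4), $y-\tau-\varepsilon\le\mathbb E\log(1+m)$. Jensen's inequality gives $\psi((y-\tau-\varepsilon)^+)\le\mathbb Em$. Sum over the windows and let $\varepsilon\to0$. The two windows $[0,(E-C)/2)$ give $(E-C)/2\le\ell$. ∎

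## IV. Examples

An $L$-out-of-$N$ vote with a common threshold compares the $L$th largest observation with that threshold [1, Thm. 3]. Let $f_0,f_1$ be the densities of this order statistic under the two hypotheses, and let $\Gamma=\log(f_1/f_0)$. In our examples $\Gamma'>0$, and the optimal threshold $\lambda$ solves
$$\Gamma(\lambda)=\log\frac{pc_{10}}{(1-p)c_{01}}.$$
The derivative $R_N'$ is $c_{10}$ times the false-alarm probability minus $c_{01}$ times the miss probability. Differentiating again gives
$$p\,w(p)=\frac{c_{10}f_0(\lambda)}{(1-p)^2\,\Gamma'(\lambda)}. \tag{9}$$

### A. Gaussian Likelihoods, MAJORITY Rule

Let $N$ be odd, and let the observations be independent, with unit variance and mean 0 or $\Delta>0$. With $\Phi$ the standard normal distribution function, define
$$J(v)=-\tfrac12\log\bigl(4\Phi(v)\Phi(-v)\bigr).$$
This function is even, and $J''>0$ because $(\log\Phi)''<0$.

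The derivative of the bivariate normal distribution function with respect to its correlation is its density [9]. Integrating from correlation 0 to 1 gives
$$\Phi(v)\Phi(-v)=\frac1{2\pi}\int_0^{\pi/2}e^{-v^2/(1+\sin x)}\,dx.$$
Thus $J'(v)/v$ is the mean of $1/(1+\sin x)\in[1/2,1]$ under an exponential tilt. This mean equals $2/\pi$ at $v=0$ and decreases in $|v|$. Hence
$$v/2\le J'(v)\le2v/\pi\quad(v\ge0),\qquad J''\le1. \tag{10}$$

The median has density $f_0(v)=\Theta(\sqrt N)\,e^{-(N-1)J(v)}\Phi'(v)$, so
$$\Gamma(\lambda)=(N-1)\bigl(J(\lambda)-J(\lambda-\Delta)\bigr)+\Delta\lambda-\Delta^2/2 .$$
On compact sets, $\Gamma'=\Theta(N)$. Substituting $u=-\lambda$ in (9), and arguing symmetrically at endpoint 1, verifies (P) with $I_0=I_1=I$, where
$$I(\tau)=J(u),\qquad\tau=J(u+\Delta)-J(u),\qquad u\ge-\Delta/2 .$$
Here $\tau$ increases from 0 to $\infty$ with positive derivative, $\tau+I(\tau)=J(u+\Delta)$ is increasing, and $C=J(\Delta/2)$. We drop the subscript of $z$.

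In the next two proofs, a fair coin gives one endpoint $k=\lfloor K/2\rfloor$ outcomes and the other $k=\lceil K/2\rceil$. The $k$ outcomes are $k-1$ entries and $\varnothing$. At either endpoint $\mathbb E\log k=\ell$. Selections are uniform over $\varnothing$ and the entries of depth at least $\tau$.

**Theorem 4.** For Gaussian majority voting and $K\in\{2,3,4\}$,
$$E^*=\log Q+\min_{0\le\tau\le\ell}I(\tau).$$

*Proof:* The case $K=2$ was settled above. For $K=3,4$, we show that $E$ is supportable exactly when $z\le\ell$ on $[0,\ell]$.

Suppose $z(\tau_0)>\ell$ for some $\tau_0\le\ell$. Then $z(\tau)-\tau\ge z(\tau_0)-\tau_0>0$ on $[0,\tau_0]$, so finitely many windows tile $[0,z(\tau_0))$. At each endpoint their $\psi$-values add up to more than $\ell/\log2=(K-2)/2$. Theorem 3 rules this out.

Suppose instead that $z\le\ell$ on $[0,\ell]$. Then (4) is trivial for $\tau\ge\ell$. Put all entries at one common depth, uniform on $[0,\ell]$. For $\tau\le y\le\ell$, this gives $H(X^y\mid T)=\frac{y-\tau}{\ell}\,\mathbb E\log k=y-\tau$. ∎

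With five or more levels, an agent can place points at different depths near the same endpoint. This allows the bound of Theorem 3 to be attained. Write
$$z(\tau)=s+\kappa(\tau),\qquad s=\tfrac12(E-C),\qquad\kappa(\tau)=\tfrac12\bigl(C-I(\tau)\bigr).$$
Put $\tau^\circ=J(3\Delta/2)-J(\Delta/2)$, which increases with $\Delta$. Then $\kappa>0$ exactly on $(0,\tau^\circ)$. We need three bounds:
$$\kappa(\tau)\le\frac\tau4,\qquad \kappa(\tau)\le\frac{(\tau^\circ-\tau)^+}2,\qquad\kappa(\tau)\le\frac{\tau^\circ}{4\pi}. \tag{11}$$

The first is the convexity inequality $2J(\Delta/2)\le J(u+\Delta)+J(-u)$. For the second, when $\tau\le\tau^\circ$,
$$\tau^\circ-\tau-2\kappa(\tau)=\int_u^{\Delta/2}\bigl(J'(v+\Delta)-2J'(v)\bigr)\,dv .$$
The integrand is nonnegative for $-\Delta/2\le v\le0$. For $0<v\le\Delta/2$, (10) gives $J'(v+\Delta)\ge3v/2\ge2J'(v)$. The third follows from $C\le\Delta^2/(4\pi)$ and $\tau^\circ\ge\Delta^2/2$, again by (10).

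**Theorem 5.** For Gaussian majority voting and $K\ge5$, we have $\beta=\sqrt Q$, equivalently $E^*=J(\Delta/2)+\log Q$, if and only if
$$J(3\Delta/2)-J(\Delta/2)\le\tfrac12\log Q .$$

*Proof:* Suppose $\tau^\circ>\ell$. For $s$ slightly below $\ell$ we have $\kappa(s)>0$ and $\psi(s)+\psi(\kappa(s))>\psi(\ell)$. The windows $[0,s)$ and $[s,s+\kappa(s))$ at both endpoints then violate Theorem 3. Hence $\beta<\sqrt Q$.

Now suppose $\tau^\circ\le\ell$, and take $s=\ell$. Only $\tau\le\ell$ matters. Let $\eta(x)=x\log x$. Rank the outcomes from the deepest, with $\varnothing$ of rank 1. A uniform selection on $k$ outcomes, with the deepest $j$ merged, has entropy $\log k-\eta(j)/k$. Revealing the entry of rank $j$ therefore adds
$$\gamma_{k,j}=\frac{\eta(j)-\eta(j-1)}k .$$
It adds at least this much when shallower entries are unavailable. Note that $\sum_{j=2}^k\gamma_{k,j}=\log k$.

*The case $K\ge6$.* Given $k\ge3$, cut $[0,\ell]$ into consecutive blocks of lengths $\gamma_{k,j}\,\ell/\log k$, for $j=k,\dots,2$. Place the entry of rank $j$ uniformly in its block. Given $k$, the entropy in (4) is at least $(y-\tau)(\log k)/\ell$ for $y\le\ell$. Averaging over $k$ proves (4) in this range.

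For $y\ge\ell$, the entropy given $k$ is $V(x)$, where $x=(\ell-\tau)(\log k)/\ell$ and $V$ linearly interpolates the points $(\eta(j)/k,\log j)$, $1\le j\le k$. Its slopes are positive and decreasing, so $V$ is increasing and concave.

At the knot $j=\lfloor2k/3\rfloor\ge\sqrt k$, we have both $V(x)\ge3x/2$ and $V(x)\ge\frac12\log k$. Hence $V(\frac13\log k)\ge\frac12\log k$, whichever side of the knot $\frac13\log k$ lies on. Since $V(0)=0$ and $V(\log k)=\log k$, concavity gives
$$V(x)\ge x+\min\{x/2,\ (\log k-x)/4\}.$$
Averaging over $k$ and using (11), the entropy is at least
$$\ell-\tau+\min\{(\ell-\tau)/2,\ \tau/4\}\ge z(\tau)-\tau .$$

*The case $K=5$.* Cut $[0,\ell]$ into three blocks of lengths $\gamma_{3,3}/2$, $\gamma_{2,2}/2$, and $\gamma_{3,2}/2$, in this order. When $k=3$, place the two entries uniformly in the outer blocks. When $k=2$, place the entry uniformly in the middle block. As before, (4) holds for $y\le\ell$.

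For $y\ge\ell$, the entropy minus $\ell-\tau$ is piecewise linear in $\tau$. Its values at the block boundaries are $0,\frac16\log2,\frac16\log2,0$. Its first slope is $(\log2)/(3\gamma_{3,3})>1/4$, its last slope is $-1/2$, and $\frac16\log2>\ell/(4\pi)$. By (11), it is at least $\kappa(\tau)$. ∎

At $\Delta=1$, the bounds (10) give $J(1)\le1/\pi<\frac12\log2$ and $\tau^\circ\le2/\pi<\frac12\log6$. Since $I(J(1))=0$, Theorems 4 and 5 determine the exponent for the majority example of [1] for every $K$:
$$E^*=\begin{cases}\log\lfloor K^2/4\rfloor,&K=3,4,\\ \log\lfloor K^2/4\rfloor+J(1/2),&K=2\text{ or }K\ge5,\end{cases}\qquad J(1/2)\approx0.0793.$$

The next result identifies the worst case over all signal strengths.

**Theorem 6.** Let $\xi\ge0$ solve
$$\sum_{j\ge0}\psi(4^{-j}\xi)=\frac{K-2}{2}.$$
For Gaussian majority voting, $\beta\ge e^{\xi}$ for every $\Delta>0$, and $\beta\to e^{\xi}$ as $\Delta\to\infty$. In particular, $\beta>1$ exactly when $K\ge3$.

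*Proof:* We may assume $K\ge3$. Write $u=-\Delta/2+x$. For bounded $\tau$ and large $\Delta$, (10) gives $x=O(1/\Delta)$ and
$$0\le\tau-4\kappa(\tau)=J(\Delta/2+x)+J(\Delta/2-x)-2J(\Delta/2)\le x^2 .$$
For fixed $s>0$, the successive windows with boundaries $0,z(0),z(z(0)),\dots$ therefore have lengths tending to $s,s/4,s/16,\dots$. If $s>\xi$, finitely many of them violate Theorem 3 for large $\Delta$. Hence $\limsup\beta\le e^\xi$.

For the lower bound, by (11) it suffices to satisfy (4) with $z(\tau)=\xi+\tau/4$. On $[0,4\xi/3]$, define
$$F(\tau)=\sum_{j\ge0}\psi\bigl(4^{-j}(\xi-3\tau/4)\bigr).$$
This function is convex and decreases from $(K-2)/2$ to 0. Also $F(\tau)-F(z(\tau))=\psi(z(\tau)-\tau)$. Draw $U$ uniformly from $(0,1)$. Give $T_\omega$ an entry at each depth $y$ with $\omega F(0)+F(y)\in U+\mathbb Z$. There are $K-2$ entries in total.

Fix $\tau<4\xi/3$, and select uniformly among $\varnothing$ and the entries in $[\tau,z(\tau))$. Write
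$$\Lambda=z(\tau)-\tau,\qquad n=\psi(\Lambda)=m-1+\theta,$$
with $m\ge1$ an integer and $0<\theta\le1$. The window has $m$ entries with probability $\theta$ and $m-1$ otherwise, and $\Lambda=\theta\log(m+1)+(1-\theta)\log m$.

Use the coordinate $x=F(\tau)-F(y)\in[0,n]$, in which entries have unit spacing. Then $t(x)=y-\tau$ is convex, so $t(x)\le x\Lambda/n$. The entropy $\mathcal H(x)=H(X^y\mid T)$ is piecewise linear, with knots at $j$ and $n-j$ for $0\le j\le m-1$. It suffices to check $\mathcal H\ge t$ at the knots. Equality holds at $0$ and $n$, so assume $m\ge2$.

*At $x=j$.* Exactly $j$ entries are revealed. Successive entropy gains decrease, so
$$\mathcal H(j)\ge j\left[\theta\,\frac{\log(m+1)}m+(1-\theta)\frac{\log m}{m-1}\right]\ge\frac{j\Lambda}n .$$
The last step holds because $\Lambda/n$ averages the same two ratios, with weight $\theta m/n\ge\theta$ on the smaller one.

*At $x=n-j$ with $1\le j\le m-2$.* Exactly $j$ entries are hidden, so
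$$\Lambda-\mathcal H(n-j)=\eta(j+1)\left[\frac\theta{m+1}+\frac{1-\theta}m\right]\le\frac jn\cdot\frac m{m+1}\cdot\frac{\eta(m-1)}{m-2}\le\frac jn\log m\le\frac{j\Lambda}n .$$
The first inequality uses $n(m+1-\theta)\le m^2$ and the monotonicity of $\eta(j+1)/j$. The second is equivalent to
$$\frac{2\log(m-1)}{(m+1)(m-2)}\le\log\frac m{m-1}.$$
This is checked directly for $m=3,4$. For $m\ge5$, the left side is below $1/(m+1)$ and the right side is above $1/m$.

*At $x=\theta$.* The first term of $F$ alone drops by $\theta$ over a distance $\frac43\theta\log(1+1/m)$. Hence, for $m\ge2$,
$$t(\theta)\le\tfrac43\theta\log(1+1/m)\le\theta\left[\log(1+1/m)+\frac{\log m}{m+1}\right]=\mathcal H(\theta).$$
This covers all knots. ∎

### B. Gaussian and Exponential Likelihoods, OR Rule

Under the OR rule, Theorem 1 already determines the exponent. Consider Gaussian likelihoods as above, or exponential likelihoods with rates $s_0>s_1$. Let $F_0,F_1$ be the distribution functions of one observation. Then $\Gamma$ is $(N-1)\log(F_1/F_0)$ plus an increasing affine function. The function $\log(F_1/F_0)$ is negative and increasing. It tends to zero at least exponentially fast and has bounded derivative for large arguments.

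For $p\in[\frac1{4N},1-\frac1{4N}]$ we have $|\Gamma(\lambda)|=O(\log N)$, which forces $\lambda\to\infty$ and $\lambda=O(\log N)$. Thus $f_0(\lambda)=NF_0(\lambda)^{N-1}F_0'(\lambda)=e^{o(N)}$ and $\Gamma'(\lambda)=O(N)$. By (9), $w_*\ge e^{-o(N)}$. In both models, for every fixed $K\ge2$,
$$D_N=\lfloor K^2/4\rfloor^{-N}e^{o(N)} .$$

## V. Minimax Bayes Risk Error

Let $D_N^{\max}$ be the infimum of $\sup_pd(p,a(p))$ over all quantizers. Extreme priors are no longer discounted by their small probability, so they require finer resolution.

**Theorem 7.** For fixed $K\ge2$, under Condition (P), $-N^{-1}\log D_N^{\max}$ converges to the supremum of the values $E$ that are supportable when (3) is replaced by
$$z_\omega(\tau)=\tfrac12\bigl(E+\tau-I_\omega(\tau)\bigr).$$
For Gaussian majority voting and $K\le4$, this limit is $\log Q+\min_{0\le\tau\le\ell}\bigl(I(\tau)-\tau\bigr)$.

*Proof:* The new functions are locally Lipschitz, agree at 0, and have the properties noted after (3).

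In the converse, the right side of (5) becomes $e^{-N(E-2\varepsilon)-o(N)}$, which exceeds $e^{-NE}$. Thus $\mathcal G$ is the whole interval $[t+r,2t-r]$, and the rest of that argument is unchanged.

Lemma 2 uses only the properties just listed. It therefore gives (6) for $K\ge3$, and $S=\{1/2\}$ again does so for $K=2$. Let $p\le1/2$ be rounded up to $a\in S$, so that
$$d(p,a)=\int_p^a(t-p)w(t)\,dt,\qquad t-p\le G(t)\ \text{ for }p<t<a.$$
The part with $t-p\le e^{-NE}$ contributes at most $ce^{-NE}$. On the remaining part $t$ has depth at most $E$, so $w(t)G(t)^2\le e^{-N(E-2B\delta)+o(N)}$. The integrand is at most this bound times $(t-p)^{-1}$, which has integral $O(N)$ there. The case $p>1/2$ is symmetric.

Finally, the proof of Theorem 4 still shows that supportability for $K\le4$ is equivalent to $z\le\ell$ on $[0,\ell]$. This gives the stated formula. ∎

## VI. Conclusion

With unrestricted cells and equal weights, diversity is worth exponentially many levels as soon as each agent has three categories. Under Condition (P), the exponent is determined by how a typical agent distributes its points among the scales near 0 and 1, and each agent multiplies the effective number of levels by at most $\sqrt{\lfloor K^2/4\rfloor}$.

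For Gaussian majority voting, we evaluated the exponent at every signal-to-noise ratio for $K\le4$, and up to a sharp threshold for $K\ge5$. Beyond that threshold we have the variational formula, two-sided bounds, and the exact high signal-to-noise limit of $\beta$, but no closed form. Any quantizers with an exponential gain must have exponentially many cell boundaries in total. It remains to determine the best performance when each cell may have only a prescribed number of components.
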